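# A Short Proof of Error Bounds and Finite Termination for Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the finite termination theorems of Zhao, Song, and Liu for a smooth, possibly nonconvex objective and smooth convex constraints. Under their hypothesis of generalized nondegeneracy, or of generalized weak sharp minima with a convex stationary set, a feasible sequence terminates finitely exactly when its projected gradients tend to zero. For a generalized nondegenerate KKT set, the SQP merit function can replace the projected gradient, provided the positive definite SQP matrices are bounded. One argument covers all three statements. It evaluates the SQP subproblem at a single trial point and never uses the solution or multipliers of that subproblem.

## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in S\},\qquad S=\{x\in\mathbf R^n\mid c_i(x)\le 0,\ i=1,\dots,m\},\tag{NP}$$

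in which $f$ and the $c_i$ are continuously differentiable and the $c_i$ are convex. At $x\in S$, let $I(x)=\{i\mid c_i(x)=0\}$ and

$$S(x)=\{y\in\mathbf R^n\mid\langle\nabla c_i(x),y-x\rangle\le0,\ i\in I(x)\}.\tag{1}$$

The *merit function* is the optimal value of a sequential quadratic programming (SQP) subproblem:

$$\phi(x)=\max_{d\in S(x)-x}\Big\{\langle-\nabla f(x),d\rangle-\tfrac12\langle B(x)d,d\rangle\Big\}.\tag{2}$$

The matrices $B(x)$ are symmetric and positive definite, and we assume throughout that

$$\|B(x)\|\le\lambda_{\max}\qquad(x\in S).\tag{3}$$

Burke and Moré [2] characterized the identification of active constraints by the projected gradient under nondegeneracy. Burke and Ferris [3] characterized finite termination in the same way for convex problems with weak sharp minima. Marcotte and Zhu [4] treated variational inequalities, and Zhou and Wang [5] removed two hypotheses from the theorem of [3]. Later work covers monotone variational inequalities in Hilbert space [6] and equilibrium problems [7].

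For nonconvex $f$, Zhao, Song, and Liu [1] introduced two conditions relating a solution set to a feasible sequence $\{x_k\}$; we recall them in Section 4.1. Their main results are the following.

1. If the stationary set or the KKT set is generalized nondegenerate for $\{x_k\}$, finite termination to that set is equivalent to $\nabla_Sf(x_k)\to0$ [1, Theorem 17].
2. For such a KKT set, it is also equivalent to $\phi(x_k)\to0$ [1, Theorem 21].
3. If the stationary set is convex and is a set of generalized weak sharp minima for $\{x_k\}$, finite termination to it is equivalent to $\nabla_Sf(x_k)\to0$ [1, Theorem 30].

Theorem 6 below contains all three. Its proof uses only Theorem 1, which in turn uses only the characterization of a projection onto a convex set. There are three simplifications.

First, the route to result 2 in [1] passes through the multiplier system of the subproblem, a formula for its value, and estimates of its solution (Lemmas 1–3 and Theorems 4, 7, and 9 there). We replace the estimates by inserting $d=\nabla_Sf(x)/\lambda_{\max}$ in (2), and the multiplier system is then unnecessary. This also removes the need for a lower bound on $B(x)$. Second, results 1 and 3 need only one proof, because the first hypothesis is the one-point case of the condition used in the other. Third, we do not need the maximum formula of Calamai and Moré [8] for $\|\nabla_Sf(x)\|$, on which [1] and [6, Theorem 4.2] rely.

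The ingredients have clear precedents. Testing a quadratic model along steepest descent is the Cauchy step idea of trust-region methods [9]. The inequalities (7) below are standard facts about projection onto a cone; compare [8]. The closing comparison of two inner products along a unit vector is the one used in [1] and [6], and we claim no new mechanism for that step. Wang, Zhao, Song, and Hu [7] unify nondegeneracy and weak sharpness through an auxiliary set-valued map. The proof of their Proposition 6 contains the cone identity behind our one-point reduction.

Section 2 fixes notation. Section 3 proves the basic estimate and derives the other error bounds of [1] from it. Section 4 proves the termination theorem and does not depend on Section 3.2.

## 2. Definitions and Notation

The polar of $C\subset\mathbf R^n$ is $C^\circ=\{y\mid\langle y,d\rangle\le0\ \text{for all }d\in C\}$. Let $C$ be nonempty, closed, and convex. For $x\in C$, the *tangent cone* $T_C(x)$ is the smallest closed convex cone containing $C-x$, and the *normal cone* is $N_C(x)=T_C(x)^\circ=(C-x)^\circ$. The *projection* $v=P(a\mid C)$ is the point of $C$ characterized by

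$$\langle a-v,w-v\rangle\le0\quad(w\in C),\qquad\text{that is,}\qquad a-v\in N_C(v).\tag{4}$$

The *projected gradient* is $\nabla_Cf(x)=P(-\nabla f(x)\mid T_C(x))$.

A point $x\in S$ is *stationary* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in S$. By (4), this is equivalent to $\nabla_Sf(x)=0$. It is a *KKT point* if

$$-\nabla f(x)=\sum_{i\in I(x)}\mu_i\nabla c_i(x)\quad\text{for some }\mu_i\ge0.$$

We write $\bar S$, $\hat S$, and $S^*$ for the sets of stationary points, KKT points, and global minimizers. The set $\bar S$ is closed because $\nabla f$ is continuous. A sequence *terminates finitely* to a set if all but finitely many of its terms belong to that set.

## 3. Error Bound

### 3.1. The Basic Estimate

**Theorem 1.** *For all $x,z\in S$,*

$$\langle\nabla f(x),x-z\rangle\le\|\nabla_Sf(x)\|\,\|x-z\|,\tag{5}$$

$$\|\nabla_Sf(x)\|^2\le2\lambda_{\max}\,\phi(x).\tag{6}$$

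*Proof.* Put $a=-\nabla f(x)$ and $v=P(a\mid T_S(x))$. For $d\in T_S(x)$, both $v+d$ and $0$ lie in this convex cone. Taking them as $w$ in (4) gives

$$\langle a,d\rangle\le\langle v,d\rangle,\qquad\langle a,v\rangle\ge\|v\|^2.\tag{7}$$

The first inequality with $d=z-x$ yields (5) by Cauchy–Schwarz.

Convexity of the $c_i$ gives $S\subset S(x)$, so the closed convex cone $S(x)-x$ contains $T_S(x)$. We may therefore insert $d=v/\lambda_{\max}$ in (2). By (3) and (7),

$$\phi(x)\ge\frac{\langle a,v\rangle}{\lambda_{\max}}-\frac{\|v\|^2}{2\lambda_{\max}}\ge\frac{\|v\|^2}{2\lambda_{\max}}.\qquad\square$$

Inequality (6) is the global error bound of [1, Theorem 9], with $(2\lambda_{\max})^{1/2}$ in place of the constant $\lambda_{\max}(2/\lambda_{\min})^{1/2}$. The latter is at least as large, since $0<\lambda_{\min}\le\lambda_{\max}$.

### 3.2. Two-Sided and Local Bounds

The next two statements sharpen Theorems 7, 9, and 10 of [1].

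**Corollary 2.** *Let $x\in S$, and suppose that every eigenvalue of $B(x)$ is at least $\lambda_{\min}>0$. Then*

$$2\lambda_{\min}\,\phi(x)\le\|\nabla_{S(x)}f(x)\|^2\le2\lambda_{\max}\,\phi(x).$$

*If the $c_i$ are affine, the same bounds hold for $\nabla_Sf(x)$.*

*Proof.* The proof of Theorem 1 applies unchanged to the cone $T_{S(x)}(x)=S(x)-x$ and $v=\nabla_{S(x)}f(x)$. It gives the upper bound and (7). By (7), the expression maximized in (2) is at most

$$\|v\|\|d\|-\tfrac12\lambda_{\min}\|d\|^2\le\frac{\|v\|^2}{2\lambda_{\min}}.$$

For affine $c_i$, each $d\in S(x)-x$ satisfies $x+td\in S$ for small $t>0$, so the two tangent cones coincide. $\square$

**Remark 3.** The hypotheses of the lower bounds are worded in [1] as "$\lambda_{\min}\le\|B(x)\|$" and "$S$ is polyhedral." They must be read as in Corollary 2, since the bounds fail under the literal wording.

- Take $f(s,t)=t$ and $B=\operatorname{diag}(1,\varepsilon)$ with $0<\varepsilon<1$, at a point with no active constraint. Then $\|B\|=\|\nabla_{S(x)}f\|=1$, while $\phi=1/(2\varepsilon)$ is arbitrarily large.
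- Take $f(t)=t$, $c_1(t)=t^2$, and $B=1$. Then $S=\{0\}$ is polyhedral and $\nabla_Sf(0)=0$, while $\phi(0)=1/2$.

Neither issue affects Theorems 1 and 6.

**Corollary 4.** *Suppose that $f$ is convex, $S^*\ne\emptyset$, and for some $\alpha^*>0$,*

$$f(x)-\min_Sf\ge\alpha^*\operatorname{dist}(x,S^*)\qquad(x\in S).$$

*Then every $x\in S$ with $\phi(x)<(\alpha^*)^2/(2\lambda_{\max})$ belongs to $S^*$.*

*Proof.* Let $x\in S\setminus S^*$ and $z=P(x\mid S^*)$. Then

$$\alpha^*\|x-z\|\le f(x)-f(z)\le\langle\nabla f(x),x-z\rangle.$$

Now (5) and (6) give $(\alpha^*)^2\le2\lambda_{\max}\phi(x)$. $\square$

This is the classical threshold argument for sharp minima (compare Ferris [10]), applied to $\phi$. Theorem 10 of [1] bounds $\operatorname{dist}(x,S^*)$ by a multiple of $\phi(x)$ on the level set $\phi\le(\alpha^*)^2\lambda_{\min}/(8\lambda_{\max}^2)$. Corollary 4 shows that the distance is zero on that set.

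## 4. Finite Termination

### 4.1. Generalized Nondegeneracy and Generalized Weak Sharp Minima

For a nonempty closed convex set $Z\subset S$, put

$$K(Z)=\bigcap_{z\in Z}\big[T_S(z)\cap N_Z(z)\big]^\circ.$$

Given a sequence $\{x_k\}$, an infinite index set $N$, and a vector $p\in\mathbf R^n$, consider the conditions

$$-p\in\operatorname{int}K(Z),\tag{8}$$

$$\limsup_{k\in N,\ k\to\infty}\langle\nabla f(x_k)-p,u_k\rangle\ge0,\quad\text{where } z_k=P(x_k\mid Z),\ \ u_k=\frac{x_k-z_k}{\|x_k-z_k\|}.\tag{9}$$

**Definition 5** ([1, Definitions 13 and 26]). A set $A\subset S$ is *generalized nondegenerate* for $\{x_k\}$ if, for each infinite $N$, conditions (8) and (9) hold for some $p$ and some one-point set $Z\subset A$. A nonempty closed convex set $A\subset S$ is a set of *generalized weak sharp minima* for $\{x_k\}$ if, for each infinite $N$, they hold for some $p$ with $Z=A$.

For $Z=\{z\}$ we have $z_k=z$ and $N_Z(z)=\mathbf R^n$, hence $K(Z)=N_S(z)$. So the first notion is exactly that of [1, Definition 13]. We use the conditions only for $N=\{k\mid x_k\notin A\}$, where no denominator in (9) vanishes.

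### 4.2. The Termination Theorem

**Theorem 6.** *Let $\{x_k\}\subset S$, and suppose that either*

*(a) $A$ is $\bar S$ or $\hat S$, and $A$ is generalized nondegenerate for $\{x_k\}$; or*

*(b) $A=\bar S$ is convex and is a set of generalized weak sharp minima for $\{x_k\}$.*

*Then $\{x_k\}$ terminates finitely to $A$ if and only if $\nabla_Sf(x_k)\to0$. When $A=\hat S$, this is also equivalent to $\phi(x_k)\to0$.*

*Proof. Necessity.* At a stationary point, $\nabla_Sf(x)=0$. At a KKT point, (1) gives $\langle-\nabla f(x),d\rangle\le0$ for every $d\in S(x)-x$. Hence $\phi(x)=0$ by (2), and $\nabla_Sf(x)=0$ by (6).

*Sufficiency.* By (6), either limit condition gives $\nabla_Sf(x_k)\to0$. Suppose that $N=\{k\mid x_k\notin A\}$ is infinite, and take $Z\subset A$ and $p$ satisfying (8) and (9). Let $\alpha>0$ be the radius of a closed ball about $-p$ contained in $K(Z)$.

For $k\in N$, the unit vector $u_k$ lies in $T_S(z_k)$ because $x_k\in S$, and in $N_Z(z_k)$ by (4). Since $-p+\alpha u_k\in K(Z)$, it follows that $\langle-p+\alpha u_k,u_k\rangle\le0$, that is, $\langle p,u_k\rangle\ge\alpha$. Together with (5), this gives

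$$\langle\nabla f(x_k)-p,u_k\rangle\le\|\nabla_Sf(x_k)\|-\alpha\longrightarrow-\alpha<0,$$

which contradicts (9). $\square$

**Remark 7.** Case (a) consists of Theorems 17 and 21 of [1], and case (b) is Theorem 30 of [1].
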